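# Characterizing Convergence in Recommender Systems with Churn and Drifting Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system (RS) that knows only aggregated preferences must explore within each session, and every miss can drive the user away. When the user's type is fixed and preferences are distinct, optimal policies are known to settle on one category in finite time. In this paper, we determine when this remains true if the type drifts according to a Markov chain. Among irreducible chains, and up to a trivial grouping of types, exactly one family guarantees convergence: the user keeps their type with a fixed probability and otherwise redraws it from a fixed distribution. For this family, we bound the number of category switches of every optimal policy with no dependence on the number of types or categories. For every other irreducible chain, every open set of preference vectors contains an instance whose optimal policies all switch forever. We also bound the switching rate under history-dependent preferences, and characterize the chains under which switching can improve long-run retention.

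## 1 Introduction

An RS that cannot identify its users starts each session with a prior over user types and a table of how much each type likes each content category. Keinan and Ben-Porat [7] study this setting in the Rec-APC model, in which the session ends at the first dislike. Their main theorem says that when preferences are distinct, the optimal policy eventually repeats a single category. The reason is that each like is informative, so the RS eventually becomes almost certain of the user's type.

This explanation requires the type to stay fixed. If a listener's mood can change during a session, old feedback loses its relevance and uncertainty never disappears. One might then expect the RS to keep changing its recommendations for as long as the user stays. Non-stationary preferences are one of the three open directions listed in [7].

In this paper, we let the hidden type follow a Markov chain and ask for which chains exploration still ends. We find that it can end although the type is never learned, and that whether it does is decided by the algebraic form of the drift. Some very fast drifts guarantee convergence, while some arbitrarily slow ones destroy it.

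### 1.1 Our contribution

Our main contribution is an exact characterization. We say that a chain *resamples* if in each round the user keeps their type with probability $1-\eta$, and otherwise redraws it from a fixed distribution.

**Theorem 1.1** (Informal statement of Theorems 3.1 and 4.1). *An irreducible drift admits a convergent optimal policy in every instance if and only if it resamples, up to a grouping of types.*

The positive direction rests on a new potential function, a relative entropy built from the belief and its optimal value. It gives an explicit bound on the number of switches, and the case $\eta=0$ recovers the convergence theorem of [7]. The negative direction needs no extreme preferences. Its counterexamples survive perturbation and exist, for instance, with all like-probabilities between $0.98$ and $0.99$.

Our second contribution describes what happens outside this family. If the preferences depend arbitrarily on time and on past recommendations, but deviate from resampling by at most $\delta$ per round, optimal policies switch $O(1+\delta T)$ times in $T$ rounds (Theorem 5.1). We also determine when switching can slow the exponential rate at which users leave (Theorem 5.2). Together, our results divide irreducible drifts into three classes.

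| Drift | A convergent optimal policy always exists | A fixed category always maximizes long-run retention |
|---|---|---|
| Resampling, up to grouping | Yes | Yes |
| Any other reversible chain with nonnegative eigenvalues | No | Yes |
| All remaining chains | No | No |

### 1.2 Related work

**Changing preferences.** Meshram et al. [12] attach a hidden two-state chain to each item and prove a threshold structure for a single item. Leqi et al. [10] model satiation through linear dynamics. These works analyze particular dynamics, whereas we classify the dynamics that preserve a structural property. Our problem is an unobservable Markov decision process, a class whose threshold problems are undecidable in general [11].

**Selection and mutation.** A Bayesian update followed by drift has the same form as selection followed by mutation, and resampling is Kingman's house-of-cards mutation [9]. Hofbauer [4] constructed a Lyapunov function for the selection–mutation equation when mutation rates depend only on the target gene, and showed that limit cycles are possible for other rates. His dichotomy inspired ours, and our potential reduces to the form of his function as like-probabilities tend to zero. His equation has no decision maker. In our setting, the selection coefficients are chosen by a planner who optimizes over the entire future.

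Our counterexamples use a classical idea of Carathéodory [3], known in consumer theory through Ville cycles [5]: a non-integrable field of local preferences admits a closed path of constant improvement. Long-run retention corresponds to population growth in fluctuating environments, where symmetric and asymmetric dispersal are known to behave differently [6, 13]. The sufficiency half of Theorem 5.2 is a standard symmetrization argument (see, e.g., [1]).

**Sequential recommendation with churn.** Ben-Porat et al. [2] introduce departing bandits and solve the planning problem for two types and two categories. The closest work to ours is that of Keinan and Ben-Porat [7, 8], who treat any number of fixed types. They show that the optimal value increases along the belief walk, by comparing the optimal policy with the policy that repeats its current recommendation. We borrow this comparison. Under drift, however, the value can decrease and beliefs do not concentrate, so the rest of their argument does not apply.

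## 2 Problem Definition

In this section, we add drift to the Rec-APC model, define the relevant families of chains, and show by example that drift can prevent convergence.

### 2.1 Our Model

An instance consists of a finite set $M$ of types, a finite set $K$ of categories, a prior $q\in\Delta(M)$ with positive entries, a nonzero preference matrix $P\in[0,1)^{K\times M}$, and a row-stochastic *drift kernel* $R\in[0,1]^{M\times M}$. All of them are known to the RS. Following [7], we say that $P$ has *distinct preferences* (DP) if its entries are pairwise different.

**User session.** The initial type is drawn from $q$. In each round, the RS recommends a category $k$, and a user whose current type is $m$ likes it with probability $P(k,m)$. A dislike ends the session. A like earns a reward of $1$, after which the type moves to $m'$ with probability $R(m,m')$. Types are never observed. The model of [7] is the case $R=I$.

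**Recommendation policy.** Since only likes continue the session, a policy is a sequence $\pi=(\pi_t)_{t\ge1}$ of categories. It *switches* at $t$ if $\pi_{t+1}\ne\pi_t$, and it *converges* if it switches finitely often.

**Social welfare.** Let $P_k$ denote row $k$ of $P$. For a vector $p$, let $D_p=\operatorname{diag}(p)$ and $A_p=D_pR$. Starting from a belief $b\in\Delta(M)$, the probability of at least $t$ likes and the expected number of likes are
$$S_t^\pi(b)=bA_{P_{\pi_1}}\cdots A_{P_{\pi_t}}\mathbf 1,\qquad V^\pi(b)=\sum_{t\ge1}S_t^\pi(b).$$
We set $V^\star(b)=\max_\pi V^\pi(b)$. The series converges uniformly, so the maximum exists by compactness of $K^{\mathbb N}$. The function $V^\star$ is convex and continuous.

**Useful notation.** We write $p_{\max}$ for the largest entry of $P$ and $H=1/(1-p_{\max})$, so that $1+V^\star\le H$. We let $\|f\|_b^2=\sum_m b_mf_m^2$, and use $\circ$ for the entrywise product.

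**Definition 2.1** (Resampling). A kernel is a *resampling kernel* with rate $\eta\in[0,1]$ if, for some $\nu\in\Delta(M)$,
$$R(m,m')=(1-\eta)\mathbb 1[m=m']+\eta\nu_{m'}.$$
It is a *grouped resampling kernel* if $M$ can be partitioned into groups so that
$$R(m,m')=\bar R\big(G(m),G(m')\big)\,\varrho_{m'}.\tag{1}$$
Here $G(m)$ is the group of $m$, $\bar R$ is a resampling kernel on the groups, and the weights $\varrho_m\ge0$ sum to $1$ in each group.

Grouping adds nothing of substance. The type within a group is drawn afresh in each round, so from round $2$ on, a group acts as one type with the averaged preferences $\bar p_G=\sum_{m\in G}\varrho_mp_m$. If $R$ is invertible, all groups are singletons.

### 2.2 Bayesian Updates

After a like of a category with preference vector $p$, the belief $b$ becomes $\tau(b,p)=bA_p/\langle b,p\rangle$. A policy thus induces a *belief walk* $b^1=q$, $b^{t+1}=\tau(b^t,P_{\pi_t})$. Every tail of an optimal policy that is reached with positive probability is optimal, so along an optimal walk,
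$$V^\star(b^t)=\langle b^t,P_{\pi_t}\rangle\big(1+V^\star(b^{t+1})\big).\tag{2}$$
Repeating $p$ forever has value $\langle b,\alpha_p\rangle$, where $\alpha_p$ is the unique solution of $\alpha_p=p+A_p\alpha_p$.

### 2.3 Illustrating Example

**Example 2.2.** Consider three types, two categories, any prior, and
$$P=\begin{pmatrix}0.9&0&0.44\\0.8&0.4&0.42\end{pmatrix},\qquad R=\begin{pmatrix}1/2&1/2&0\\0&1&0\\0&0&1\end{pmatrix}.$$
Suppose the RS repeats category $1$ from some round on. The weights of the first two types decay like $0.45^t$ and that of the third like $0.44^t$, so the belief tends to $(1/2,1/2,0)$. There, repeating category $1$ is worth $9/11$, while repeating category $2$ is worth $11/9$.

If the RS repeats category $2$ instead, the belief tends to $(0,0,1)$, where category $1$ is strictly better. By continuity, no optimal policy converges.

Now add more drift by changing the last row of $R$ to $(0,1/2,1/2)$. The new kernel resamples with $\eta=1/2$, and Theorem 3.1 shows that every optimal policy converges.

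## 3 Convergence under Resampling

In this section, we bound the number of switches under a resampling kernel. Since an optimal policy can alternate freely between identical categories, the bound must depend on how different the categories are. For $|K|\ge2$, we define the *separation*
$$d=\min_{k\ne k'}\ \min_{m\in M}\ \|P_k-P_{k'}\|_{R(m,\cdot)}.$$
Every DP instance has $d>0$. Under resampling, $d\ge\sqrt\eta\,\min_{k\ne k'}\|P_k-P_{k'}\|_\nu$. Hence, if $\eta>0$ and $\nu$ has full support, distinct rows suffice.

**Theorem 3.1.** *Let $R$ be a resampling kernel with rate $\eta<1$, and suppose that $d>0$. The number of switches of every optimal policy is at most*
$$N=1+\frac{24H^2}{(1-\eta)^3d^2}\,\ln\Big(1+\frac2{d^2}\Big).$$

**Proof of Theorem 3.1.** Write $\theta=1-\eta$ and $\mu=\eta\nu$. For a belief $b$ and a number $v>0$, define the potential
$$\Phi(b,v)=\ln\Big(1+\frac1v\Big)-\sum_{m:\,\mu_m>0}\mu_m\ln\Big(1+\frac{b_m}{v\mu_m}\Big).$$
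This is the relative entropy of the probability vector $(\mu,\theta)$ with respect to the probability vector $\frac1{1+v}(b+v\mu,\ v\theta)$. Therefore,
$$0\le\Phi(b,v)\le\ln(1+1/v).\tag{3}$$

For $p\in[0,1)^M$ and $v,v'>0$, we call $(b,v)\xrightarrow{p}(b',v')$ an *admissible step* if
$$v=\langle b,p\rangle(1+v'),\qquad b'=\tau(b,p),\qquad v\ge\langle b,\alpha_p\rangle.$$
The core of the proof is the following result, proved in Appendix A. It says that every change of recommendation consumes potential.

**Theorem 3.2.** *An admissible step never increases $\Phi$. Moreover, any two consecutive admissible steps $(b,v)\xrightarrow{p}(b',v')\xrightarrow{p'}(b'',v'')$ satisfy*
$$\|p'-p\|_{b'}^2\le\frac{12(1+v')^2}{\theta^3}\Big(\Phi(b,v)-\Phi(b'',v'')\Big).$$

Fix an optimal policy and let $v_t=V^\star(b^t)$. We have $v_1>0$. Whenever $v_t>0$, the belief $b^{t+1}$ is defined and is a mixture of rows of $R$. Thus, for $k\ne k'$,
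$$d^2\le\|P_k-P_{k'}\|^2_{b^{t+1}}\le\langle b^{t+1},P_k+P_{k'}\rangle\le2v_{t+1}.$$
In particular, $v_t\ge d^2/2$ for all $t\ge2$.

By (2) and optimality, every step $(b^t,v_t)\to(b^{t+1},v_{t+1})$ is admissible. Write $\Phi_t=\Phi(b^t,v_t)$. Theorem 3.2 shows that $\Phi_t-\Phi_{t+2}$ is always nonnegative, and is at least $\theta^3d^2/(12H^2)$ if the policy switches at $t$. By (3),
$$\sum_{t\ge2}(\Phi_t-\Phi_{t+2})\le\Phi_2+\Phi_3\le2\ln(1+2/d^2).$$
Allowing one more switch at $t=1$ completes the proof. ∎

The bound also helps with planning. The dynamic programs of [7] have $|K|$ or $|M|$ in the exponent, and the following procedure has neither.

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, let $\varepsilon\in(0,1)$ and $T=\lceil H\ln(H/\varepsilon)\rceil$. A policy of value at least $V^\star(q)-\varepsilon$ can be found with $O\big(|M|\,(|K|T)^{N+1}\big)$ arithmetic operations.*

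**Proof.** Rounds after $T$ contribute at most $Hp_{\max}^T\le\varepsilon$. There are at most $|K|^{N+1}T^N$ prefixes of length $T$ with at most $N$ switches, and one of them begins an optimal policy. Each can be evaluated with $O(T|M|)$ operations. Extend the best one arbitrarily. ∎

## 4 Characterizing Convergence

We now show that resampling is the only irreducible drift that guarantees convergence, even if the preference vectors are confined to an arbitrarily small open set.

**Theorem 4.1.** *Let $R$ be irreducible.*

1. *If $R$ is a grouped resampling kernel, then every instance with kernel $R$ has a convergent optimal policy.*
2. *Otherwise, for every nonempty open set $U\subseteq(0,1)^M$, there are a DP matrix $P$ with all rows in $U$ and an integer $L$ such that, for every prior, no optimal policy ever recommends the same category $L$ times in a row. This persists, possibly with a different $L$, under all sufficiently small perturbations of $P$ and $R$.*

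**Proof of Theorem 4.1.** For part 1, the problem from round $2$ on is an instance on the groups, with averaged preferences and kernel $\bar R$. If there is one group or $\eta=1$, the belief no longer changes, and a constant continuation is optimal. Otherwise, irreducibility gives $0<\eta<1$ and $\nu>0$. Keep one category for each distinct averaged row. If more than one remains, then $d>0$ and Theorem 3.1 applies.

For part 2, we use four lemmas, proved in Appendix B. For $p\in(0,1)^M$, the Perron–Frobenius theorem gives a unique belief $\beta_p$ with $\tau(\beta_p,p)=\beta_p$, and its entries are positive. Define
$$h_p=\mathbf 1+R\alpha_p=(I-RD_p)^{-1}\mathbf 1,\qquad w(p)=\beta_p\circ h_p.$$
At the belief $\beta_p$, recommending $p'$ once and then $p$ forever has value $\langle w(p),p'\rangle$. Accordingly, we call a nonempty finite set $F\subset(0,1)^M$ *unstable* if for each $p\in F$ there is $p'\in F$ with
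$$\langle w(p),p'-p\rangle>0.$$

**Lemma 4.2.** *If the rows of $P$ form an unstable set, there is $L$ such that, for every prior, no optimal policy recommends the same category $L$ times in a row.*

Since the Perron eigenvalue is simple, $w$ is real-analytic in $p$ and continuous in $(p,R)$. Instability is therefore preserved by small perturbations, and we can use one to make all entries distinct. It remains to find an unstable subset of $U$.

Let $J(p)$ be the Jacobian of $w$. We say that $w$ is *integrable at $p$* if $\langle J(p)\xi,\zeta\rangle=\langle J(p)\zeta,\xi\rangle$ for all $\xi,\zeta$ orthogonal to $w(p)$.

**Lemma 4.3.** *If $w$ is not integrable at some point of $U$, then $U$ contains an unstable set.*

The next lemma shows that integrability on any open set determines the form of the kernel.

**Lemma 4.4.** *If $w$ is integrable throughout $U$, then $R$ has the form (1), where either there is a single group, or*
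$$\bar R(G,G')=\theta\,\mathbb 1[G=G']+\mu_{G'}$$
*for some positive numbers $\mu_G$ and $\theta=1-\sum_G\mu_G$.*

A single group or $\theta\ge0$ would make $R$ a grouped resampling kernel. Only one case is left.

**Lemma 4.5.** *If $R$ has the form in Lemma 4.4 with at least two groups and $\theta<0$, then $U$ contains an unstable set of size two.*

In all cases, $U$ contains an unstable set. ∎

The convergence theorem for fixed types is thus sensitive to arbitrarily slow drift. For example, take three or more types arranged on a path, and let the user move to each neighboring type with a tiny probability. This kernel is irreducible, invertible and not resampling, so part 2 applies.

## 5 Beyond Exact Convergence

Theorem 4.1 leaves two questions about policies that switch forever: how often they switch, and whether switching can keep users longer in the long run. Both results in this section are proved in Appendix C.

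**History-dependent preferences.** Let the preference matrix $P^{(t)}$ of round $t$ be any known function of $(\pi_1,\dots,\pi_{t-1})$, and let the kernel $R^{(t)}$ be any known function of $(\pi_1,\dots,\pi_t)$. This covers trends, satiation, and recommendations that influence the user's type.

**Theorem 5.1.** *For every $c\in(0,1/2)$ there is a constant $C$, depending only on $c$, with the following property. Let $R$ be a resampling kernel with rate at most $1-c$. Suppose that along every history:*

- *$P^{(t)}$ has entries in $[c,1-c]$ and separation at least $c$ with respect to $R$;*
- *every entry of $P^{(t+1)}-P^{(t)}$ has absolute value at most $\delta$;*
- *every row of $R^{(t)}-R$ has $\ell_1$-norm at most $\delta$.*

*Then, for every $T$, every optimal policy switches at most $C(1+\delta T)$ times in the first $T$ rounds.*

The dependence on $\delta T$ is optimal. Take two types, $\eta=1/2$, uniform $\nu$, and the rows $(\frac12,\frac12)$ and $(\frac12,\frac12)+\frac14(\cos\delta t,\sin\delta t)$. The assumptions hold with $c=1/8$. For small $\delta$, each row strictly dominates the other during part of every revolution, which forces a switch every $O(1/\delta)$ rounds.

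**Long-run retention.** Returning to fixed $P$ and $R$, define the *retention rate* of a policy as $\operatorname{ret}(\pi)=\limsup_t S_t^\pi(q)^{1/t}$.

**Theorem 5.2.** *Let $R$ be irreducible. A constant policy maximizes the retention rate in every instance with kernel $R$ if and only if $R$ is reversible and has no negative eigenvalue.*

Under the slow walk on a path, therefore, maximizing welfare can require endless switching, although switching never improves the retention rate.

## 6 Discussion and Future Work

We have characterized the irreducible drifts under which optimal recommendation with churn settles on one category. The RS need not learn the user's type for this to happen. What matters is that neither the chance of a redraw nor its outcome depends on the current type.

Several questions remain. First, Theorem 3.1 covers reducible resampling kernels, but our converse assumes irreducibility, and we have not classified reducible kernels. Second, we bound the number of switches but not the time of the last one, and we have not optimized the dependence on $H$ and $\eta$. Third, Theorem 4.1 does not quantify the welfare lost by stopping after a given number of switches. It would be useful to express this loss in terms of the distance from the resampling family.

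## A Omitted Proofs from Section 3

To a pair $(b,v)$ we associate
$$y=\frac bv,\qquad Y=y+\mu,\qquad \gamma=\frac v{1+v},\qquad z=\gamma Y.$$
Primes denote the same quantities for later pairs. Throughout, a term that has a factor $\mu_m=0$ is read as zero. We have
$$\sum_m z_m+\theta\gamma=1,\qquad \Phi(b,v)=\sum_m\mu_m\ln\frac{\mu_m}{z_m}+\theta\ln\frac1\gamma.\tag{4}$$
In an admissible step, $b'_m=\theta p_mb_m/\langle b,p\rangle+\mu_m$ and $v=\langle b,p\rangle(1+v')$. Hence
$$z'_m=\theta p_my_m+\mu_m,\qquad \langle y,p\rangle=1-\gamma'.\tag{5}$$
Types with $Y_m=0$ have $z_m=z'_m=0$, and we omit them. For the others, let $x_m=z'_m/Y_m\in[0,1]$. Note that $x_m>0$ if $\mu_m>0$, and $x_m<1$ if $y_m>0$.

**Lemma A.1.** *In an admissible step, $\Gamma=\Phi(b,v)-\Phi(b',v')$ satisfies*
$$\sum_m z_m(x_m-\gamma)^2\le\frac{4\Gamma}\theta,\qquad \sum_m z'_m(x_m-\gamma')^2\le\frac{6\Gamma}\theta.$$
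*In particular, $\Gamma\ge0$.*

**Proof of Lemma A.1.** We first rewrite admissibility. The equation $\alpha_p=p+A_p\alpha_p$ gives $\alpha_p=(1+\langle\mu,\alpha_p\rangle)\,g$, where $g_m=p_m/(1-\theta p_m)$. Since $\langle y,\alpha_p\rangle\le1$,
$$\langle Y,g\rangle=\frac{\langle y,\alpha_p\rangle+\langle\mu,\alpha_p\rangle}{1+\langle\mu,\alpha_p\rangle}\le1.\tag{6}$$

Let $\omega_m=Y_m-\mu_m/x_m$ and $\Omega=\sum_m\omega_m$. By (5), $\omega_mx_m=\theta p_my_m$ and $0\le\omega_m\le y_m$. Also, $1-x_m=(1-\theta p_m)y_m/Y_m$. Thus (5) and (6) give
$$\sum_m\omega_mx_m=\theta(1-\gamma'),\qquad \sum_{m:\,y_m>0}\frac{\omega_mx_m}{1-x_m}=\theta\sum_{m:\,y_m>0}Y_mg_m\le\theta.$$
For $x\in[0,1)$,
$$(x-\gamma')^2\le\frac{(x-\gamma')^2}{1-x}=\gamma'^2-x+(1-\gamma')^2\frac x{1-x}.$$
We apply this to $x_m$, multiply by $\omega_m$, and sum over the types with $y_m>0$. The other types have $\omega_m=0$, so
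$$\sum_m\omega_m(x_m-\gamma')^2\le\gamma'^2\Omega-\theta(1-\gamma')+\theta(1-\gamma')^2=\gamma'^2\Big(\Omega+\theta-\frac\theta{\gamma'}\Big).\tag{7}$$

Next, we decompose $\Gamma$. Let $\psi(r)=r-1-\ln r$. By (4) and $\sum_m\mu_m+\theta=1$,
$$\Gamma=\sum_m\mu_m\ln\frac{x_m}\gamma+\theta\ln\frac{\gamma'}\gamma=T_1+T_2+T_3,$$
where
$$T_1=\sum_m\mu_m\psi\Big(\frac\gamma{x_m}\Big),\qquad T_2=\theta\,\psi\Big(\frac\gamma{\gamma'}\Big),\qquad T_3=1-\gamma\sum_m\frac{\mu_m}{x_m}-\frac{\theta\gamma}{\gamma'}.$$
We have $\psi(r)\ge(r-1)^2/(2\max\{1,r\})$. For $r\le1$ this follows from $\psi''\ge1$, and for $r\ge1$ from $\ln r\le(r-1/r)/2$. Hence $\psi(s/s')\ge(s-s')^2/(2s')$ for $s,s'\in(0,1]$. Moreover, (4) gives $T_3=\gamma(\Omega+\theta-\theta/\gamma')$. Together with (7), we obtain
$$T_1\ge\frac12\sum_m\frac{\mu_m}{x_m}(x_m-\gamma)^2,\qquad T_2\ge\frac\theta2(\gamma-\gamma')^2,\qquad T_3\ge\frac\gamma{\gamma'^2}\sum_m\omega_m(x_m-\gamma')^2.$$
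All three terms are therefore nonnegative.

For the first claim, use $z_m=\gamma(\mu_m/x_m+\omega_m)$ and $\gamma\Omega\le\gamma/v\le1$:
$$\sum_m z_m(x_m-\gamma)^2\le2T_1+2\gamma\sum_m\omega_m(x_m-\gamma')^2+2\gamma\Omega(\gamma-\gamma')^2\le2T_1+2T_3+\frac4\theta T_2.$$

For the second claim, suppose first that $\gamma'\le2\gamma$. Since $z'_m=\omega_mx_m+\mu_m\le\omega_m+\mu_m$,
$$\sum_m z'_m(x_m-\gamma')^2\le2T_3+2\sum_m\mu_m(x_m-\gamma)^2+2(\gamma-\gamma')^2\le2T_3+4T_1+\frac4\theta T_2.$$
If instead $\gamma'>2\gamma$, then $T_2\ge\theta\psi(1/2)>\theta/6$, while the left-hand side is at most $1$. ∎

**Proof of Theorem 3.2.** Monotonicity is part of Lemma A.1. Let $x'$ and $\Gamma'$ refer to the second step, and fix a type with $b'_m>0$. Then $Y_m,Y'_m>0$. Applying (5) to both steps and using $Y'_m=x_mY_m/\gamma'$,
$$\begin{aligned}\theta(p'_m-p_m)y'_m&=(z''_m-z'_m)+\theta p_m(Y_m-Y'_m)\\&=Y'_m(x'_m-\gamma')+\frac{\theta p_mY_m}{\gamma'}(\gamma'-x_m).\end{aligned}$$
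By (5), $\theta p_mY_m\le z'_m=\gamma'Y'_m$. Taking absolute values and multiplying by $v'$ gives
$$\theta\,|p'_m-p_m|\,b'_m\le(1+v')\,z'_m\big(|x'_m-\gamma'|+|x_m-\gamma'|\big).$$
Now $z'_m$ is a convex combination of $b'_m$ and $\mu_m$, and $b'_m\ge\mu_m$, so $z'_m\le b'_m$. We square, divide by $b'_m$, and sum over $m$. The first claim of Lemma A.1 for the second step and its second claim for the first step yield
$$\theta^2\|p'-p\|^2_{b'}\le2(1+v')^2\Big(\frac{4\Gamma'}\theta+\frac{6\Gamma}\theta\Big)\le\frac{12(1+v')^2}\theta(\Gamma+\Gamma').$$
This completes the proof. ∎

## B Omitted Proofs from Section 4

**Proof of Lemma 4.2.** Suppose not. Since $K$ is finite and tails of optimal policies are optimal, there is a row $p$ such that, for every $n$, some belief $b$ has an optimal policy that begins with $n$ copies of $p$. At that belief, $V^\star(b)-\langle b,\alpha_p\rangle\le Hp_{\max}^n$.

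The function $b\mapsto V^\star(b)-\langle b,\alpha_p\rangle$ is nonnegative, convex and continuous on the simplex, so its zero set $B$ is nonempty, convex and compact. If repeating $p$ is optimal at $b$, it is also optimal at $\tau(b,p)$. Thus $\tau(\cdot,p)$ maps $B$ to itself, and Brouwer's theorem gives $\beta_p\in B$. However, instability gives a row $p'$ with
$$V^\star(\beta_p)\ge\langle w(p),p'\rangle>\langle w(p),p\rangle=\langle\beta_p,\alpha_p\rangle,$$
a contradiction. ∎

**Proof of Lemma 4.3.** Let integrability fail at $p^0\in U$, and write $J=J(p^0)$. Choose $\xi,\zeta\perp w(p^0)$ with
$$a=\tfrac12\big(\langle J\xi,\zeta\rangle-\langle J\zeta,\xi\rangle\big)>0,$$
and choose $\chi$ with $\langle w(p^0),\chi\rangle=1$. Let $\sigma(s)=\xi\cos s+\zeta\sin s$. The average of $\langle J\sigma,\dot\sigma\rangle$ over a period is $a$, so there is a periodic function $f$ with $\dot f=a-\langle J\sigma,\dot\sigma\rangle$.

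Consider the closed curve $p(s)=p^0+\varepsilon\sigma(s)+\varepsilon^2f(s)\chi$. Uniformly in $s$,
$$\langle w(p(s)),\dot p(s)\rangle=\varepsilon^2\big(\dot f+\langle J\sigma,\dot\sigma\rangle\big)+O(\varepsilon^3)=a\varepsilon^2+O(\varepsilon^3).$$
Fix $\varepsilon$ so small that the curve lies in $U$ and this quantity is at least $a\varepsilon^2/2$. Divide one period into equal intervals with endpoints $s_i$. If the intervals are short enough, then $\langle w(p(s_i)),p(s_{i+1})-p(s_i)\rangle>0$ for every $i$. Since the curve is closed, the points $p(s_i)$ form an unstable set. ∎

**Proof of Lemma 4.4.** We proceed in three steps.

*Step 1: passing to small like-probabilities.* Let $e_i$ denote the standard basis vectors. The vectors $w_je_i-w_ie_j$ span $w^\perp$, so integrability is the vanishing of finitely many real-analytic functions of $p$. They vanish on $U$, and hence on the connected set $(0,1)^M$.

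The normalized left Perron vector $\beta_p$ of $A_p$ is defined for all $p\in(0,\infty)^M$ and is invariant under scaling of $p$. Fix such a $p$. For small $\varepsilon>0$, the field
$$p\mapsto w(\varepsilon p)=\beta_p\circ(I-\varepsilon RD_p)^{-1}\mathbf 1$$
has Jacobian $\varepsilon J(\varepsilon p)$, so it is integrable at $p$. As $\varepsilon\to0$, this field and its Jacobian converge to $\beta_p$ and its Jacobian $J_0$. Therefore, $J_0$ is symmetric on $\beta_p^\perp$. Scale invariance also gives $J_0p=0$.

*Step 2: an identity for $R$.* Let $u\in\Delta(M)$ have positive entries. Put $b=uR$, which is positive by irreducibility, and $p_m=u_m/b_m$. Then $bA_p=b$, so $\beta_p=b$.

Move $u$ in a direction $\xi$ with $\sum_m\xi_m=0$. The velocity of $b$ is $\xi R$, and that of $p$ is $\dot p_m=\big(\xi_m-p_m(\xi R)_m\big)/b_m$. The vector $\tilde\xi=\dot p+\langle p,\xi R\rangle p$ is orthogonal to $b$ and satisfies $J_0\tilde\xi=\xi R$. For two such directions,
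$$\langle J_0\tilde\xi,\tilde\zeta\rangle=\sum_m\frac{(\xi R)_m\zeta_m}{b_m}-\sum_m\frac{p_m(\xi R)_m(\zeta R)_m}{b_m}+\langle p,\xi R\rangle\langle p,\zeta R\rangle.$$
The left-hand side and the last two terms are symmetric in $\xi$ and $\zeta$. Hence, for all zero-sum $\xi,\zeta$,
$$\sum_m\frac{(\xi R)_m\zeta_m-(\zeta R)_m\xi_m}{(uR)_m}=0.\tag{8}$$
By homogeneity, (8) holds for every $u\in(0,\infty)^M$.

*Step 3: solving the identity.* The columns of $R$ are nonzero. Put two types in the same group if their columns are proportional. Let $r_G$ be the sum of the columns in group $G$, so that column $m\in G$ equals $\varrho_mr_G$, with $\varrho_m>0$ and $\sum_{m\in G}\varrho_m=1$. Then (8) becomes
$$\sum_G\frac{\langle\xi,r_G\rangle\langle\zeta,\mathbf 1_G\rangle-\langle\zeta,r_G\rangle\langle\xi,\mathbf 1_G\rangle}{\langle u,r_G\rangle}=0.$$
Clearing denominators gives a polynomial identity in $u$, valid on all of $\mathbb R^M$. The vectors $r_G$ are pairwise non-proportional, so for each $G$ there is a point orthogonal to $r_G$ and to no other $r_{G'}$. Evaluating there shows that every numerator vanishes.

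If there is a single group, then $r_G=\mathbf 1$ and we are done. Otherwise, fix $G$, choose a zero-sum $\zeta$ with $\langle\zeta,\mathbf 1_G\rangle=1$, and set $\theta_G=\langle\zeta,r_G\rangle$. The vector $r_G-\theta_G\mathbf 1_G$ is orthogonal to every zero-sum $\xi$, so
$$r_G=\theta_G\mathbf 1_G+\mu_G\mathbf 1$$
for some number $\mu_G$. Irreducibility requires a transition into $G$ from outside, so $\mu_G>0$. Finally, $\sum_Gr_G=\mathbf 1$ gives $\theta_G=1-\sum_{G'}\mu_{G'}$ for every $G$. ∎

**Proof of Lemma 4.5.** Let bars denote quantities of the chain on groups. Substituting into the defining equations gives $\beta_p(m)=\varrho_m\bar\beta_{\bar p}(G(m))$ and $h_p(m)=\bar h_{\bar p}(G(m))$. Hence
$$\langle w(p),p'-p\rangle=\langle\bar w(\bar p),\bar p'-\bar p\rangle.$$
The averaging map $p\mapsto\bar p$ is open, so we may assume that all groups are singletons.

Fix $p\in U$. Let $\lambda=\langle\beta_p,p\rangle\in(0,1)$, and define the positive numbers
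$$a_m=\frac1{\lambda-\theta p_m},\qquad s_m=\frac1{1-\theta p_m}.$$
The defining equations give $\beta_p(m)=\lambda\mu_ma_m$ and $h_p=(1+\langle\mu,p\circ h_p\rangle)s$. Thus $w=\kappa\,\mu\circ a\circ s$ for a positive scalar function $\kappa$, and $\sum_m\mu_mp_ma_m=1$.

Take a nonzero $\xi\perp w(p)$, and let $\dot\lambda$ be the derivative of $\lambda$ in direction $\xi$. By orthogonality, the derivative of $\kappa$ does not contribute to $\langle J(p)\xi,\xi\rangle$, and
$$\frac{\langle J(p)\xi,\xi\rangle}\kappa=\theta\sum_m\mu_ma_ms_m(a_m+s_m)\xi_m^2-\dot\lambda\sum_m\mu_ma_m^2s_m\xi_m.\tag{9}$$
The first term is negative because $\theta<0$. For the second, let $Z=\sum_m\mu_ma_m^2\xi_m$. Differentiating $\sum_m\mu_mp_ma_m=1$ gives
$$\dot\lambda\sum_m\mu_mp_ma_m^2=\lambda Z.$$
Since $a_m-s_m=(1-\lambda)a_ms_m$ and $\xi\perp w(p)$, we also have
$$(1-\lambda)\sum_m\mu_ma_m^2s_m\xi_m=Z.$$
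The quantity subtracted in (9) is therefore a positive multiple of $Z^2$, and $\langle J(p)\xi,\xi\rangle<0$.

Let $p^\pm=p\pm\varepsilon\xi$. For small $\varepsilon$, both points lie in $U$, and
$$\langle w(p^\pm),p^\mp-p^\pm\rangle=-2\varepsilon^2\langle J(p)\xi,\xi\rangle+O(\varepsilon^3)>0.$$
Hence $\{p^+,p^-\}$ is unstable. ∎

## C Omitted Proofs from Section 5

**Proof of Theorem 5.1.** Constants in $O(\cdot)$ depend only on $c$. We may assume $\delta\le c/2$, since otherwise $C\ge2/c$ suffices. Fix an optimal policy. Let $b^t$ be the belief in round $t$, $p^t$ the recommended row of $P^{(t)}$, and $v_t\in[c,1/c]$ the optimal continuation value. Then $v_t=\langle b^t,p^t\rangle(1+v_{t+1})$. The symbols $\tau$, $\alpha_p$ and $\Phi$ refer to the fixed kernel $R$.

Consider repeating $\pi_t$ from round $t$ on. The $j$-th matrix in the resulting product differs from $D_{p^t}R$ by at most $j\delta$ in the maximum row-sum norm, and all these matrices have norm at most $1-c$. By telescoping, the probability of at least $n$ further likes differs from its value under the fixed pair $(p^t,R)$ by at most $n^2\delta(1-c)^{n-1}$. Summing over $n$ and using optimality,
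$$v_t\ge\langle b^t,\alpha_{p^t}\rangle-O(\delta).\tag{10}$$

Fix $t$ and let $\epsilon=C_1\delta$. Starting from $(b^t,v_t+\epsilon)$, define two steps under $R$:
$$b'=\tau(b^t,p^t),\quad v'=v_{t+1}+\frac\epsilon{\langle b^t,p^t\rangle},\qquad b''=\tau(b',p^{t+1}),\quad v''=\frac{v'}{\langle b',p^{t+1}\rangle}-1.$$
We have $\|b'-b^{t+1}\|_1\le\delta$, and the entries of $\alpha_{p^{t+1}}$ are at most $1/c$. For $C_1=C_1(c)$ large enough, (10) therefore gives
$$v_t+\epsilon\ge\langle b^t,\alpha_{p^t}\rangle,\qquad v'\ge\langle b',\alpha_{p^{t+1}}\rangle.$$
The second inequality implies $v''\ge\langle b'',\alpha_{p^{t+1}}\rangle\ge c$, so both steps are admissible. All like-probabilities are at least $c$, so $v'=O(1)$ and $\|b''-b^{t+2}\|_1+|v''-v_{t+2}|=O(\delta)$.

As a function of $y=b/v$, the potential is $\ln(1+\sum_my_m)-\sum_m\mu_m\ln(1+y_m/\mu_m)$. Its partial derivatives lie in $[-1,1]$, so it is $1$-Lipschitz in $\ell_1$. Writing $\Phi_t=\Phi(b^t,v_t)$, Theorem 3.2 yields a constant $c_2=c_2(c)>0$ with
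$$c_2\|p^{t+1}-p^t\|_{b'}^2\le\Phi_t-\Phi_{t+2}+O(\delta).$$
Since $b'$ is a mixture of rows of $R$, a switch at $t$ makes the norm on the left at least $c-\delta\ge c/2$. Summing over $t\le T$ and using $0\le\Phi_t\le\ln(1+1/c)$ completes the proof. ∎

**Proof of Theorem 5.2.** In this proof, $\nu$ is the stationary distribution of $R$, inner products are those of $L^2(\nu)$, and $\operatorname{spr}$ is the spectral radius. Since $q$ is positive, repeating a row $p$ has retention rate $\operatorname{spr}(A_p)$.

*Sufficiency.* The operator $R$ is self-adjoint and positive semidefinite, and hence so is $B_k=R^{1/2}D_{P_k}R^{1/2}$. Its norm is $\operatorname{spr}(A_{P_k})$. Since
$$S_t^\pi(q)=qD_{P_{\pi_1}}R^{1/2}B_{\pi_2}\cdots B_{\pi_t}R^{1/2}\mathbf 1,$$
every policy has $\operatorname{ret}(\pi)\le\max_k\operatorname{spr}(A_{P_k})$.

*Necessity.* Suppose that a constant policy always maximizes the retention rate. If $R$ were periodic, we could create one category for each cyclic class, liked with probability $1/2$ on that class and $0$ elsewhere. Constant policies would have rate $0$, while following the cycle would have rate $1/2$. So $R$ is aperiodic.

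Let $(f_t)$ be an $n$-periodic sequence of functions on $M$ with $\nu$-mean zero, and let
$$B(\varepsilon)=\prod_{t=1}^nD_{\exp(\varepsilon f_t)}R.$$
For the stationary chain $(X_t)$, the quantity $\nu B(\varepsilon)^\ell\mathbf 1$ is the moment generating function of $\sum_{t\le n\ell}f_t(X_t)$. The matrix $B(0)=R^n$ has a simple, strictly dominant eigenvalue. Thus $\ell^{-1}\ln(\nu B(\varepsilon)^\ell\mathbf 1)$ converges to the logarithm of the dominant eigenvalue of $B(\varepsilon)$, uniformly in a complex neighborhood of $0$. Its first two derivatives at $0$, the normalized mean and variance, converge as well. Hence
$$\ln\operatorname{spr}B(\varepsilon)=\varepsilon^2\sum_{t=1}^n\Big(\tfrac12\langle f_t,f_t\rangle+\sum_{j\ge1}\langle f_t,R^jf_{t+j}\rangle\Big)+O(\varepsilon^3).\tag{11}$$

For small $\varepsilon$, define $n$ categories by
$$P_t=\frac{\exp(\varepsilon f_t)}{2\operatorname{spr}(D_{\exp(\varepsilon f_t)}R)}.$$
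Every constant policy has rate $1/2$. Apply (11) to the sequence $(f_t)$ and to each constant sequence. The policy $\pi$ that cycles through the categories satisfies $n\ln(2\operatorname{ret}(\pi))=\varepsilon^2Q+O(\varepsilon^3)$, where
$$Q=\sum_{t=1}^n\sum_{j\ge1}\langle f_t,R^j(f_{t+j}-f_t)\rangle.$$
Our assumption therefore forces $Q\le0$ for every periodic mean-zero sequence.

On mean-zero functions, $R$ has spectral radius less than $1$, so we can define $W=\sum_{j\ge1}jR^j=R(I-R)^{-2}$ there. For mean-zero $f,g$, take $f_t=f\cos\varphi t+g\sin\varphi t$, where $\varphi$ is one $n$-th of a full turn and $n\ge3$. Then
$$\begin{aligned}\frac{2Q}n&=\sum_{j\ge1}\Big[(\cos\varphi j-1)\big(\langle f,R^jf\rangle+\langle g,R^jg\rangle\big)+\sin\varphi j\,\big(\langle f,R^jg\rangle-\langle g,R^jf\rangle\big)\Big]\\&=\varphi\big(\langle f,Wg\rangle-\langle g,Wf\rangle\big)+O(\varphi^2).\end{aligned}$$
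Letting $n\to\infty$, and then exchanging $f$ and $g$, shows that $W$ is self-adjoint.

Each eigenspace of $W$, with real eigenvalue $s$, is invariant under $R$, and $R=s(I-R)^2$ on it. If $s=0$, then $R=0$ there. Otherwise, the real polynomial $s(1-x)^2-x$ has roots $x_0$ and $1/x_0$, one of which is an eigenvalue of $R$ on this space, say $|x_0|<1$. Non-real roots would be conjugate and have modulus $1$, so $x_0$ is real. Since $R-x_0^{-1}I$ is invertible on this space, $R=x_0I$ there.

Thus $R$ acts as a real scalar on each of the mutually orthogonal eigenspaces of $W$, and it fixes the constants. It is therefore self-adjoint, that is, reversible.

Finally, suppose that $Rf=xf$ with $-1<x<0$ and $f\ne0$. Then $f$ has mean zero, and $f_t=(-1)^tf$ gives $Q=4\langle f,f\rangle\sum_{j\text{ odd}}|x|^j>0$, a contradiction. So $R$ has no negative eigenvalue. ∎
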